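# Eigenvalue heavy hitters need a logarithm in $\ell_2$ but not in $\ell_1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andoni and Nguyễn gave linear sketches for the $\ell_1$ and $\ell_2$ heavy hitters among the eigenvalues of a matrix, with the same space bound for both norms. We ask whether the two norms are equally hard when every eigenvalue must be estimated to the same additive error. They are not. For $1\le p\le 2$, estimating the $p$th powers of the eigenvalue magnitudes to within an $\epsilon$ fraction of their sum takes
$$\Theta\Big(\epsilon^{-2}\min\Big\{\tfrac1{2-p},\ \log\tfrac1\epsilon\Big\}\Big)$$
linear measurements. When the error is measured against the rank-$k$ tail divided by $k$, the bound is multiplied by $k^2$ and is again tight.

The logarithm comes from a direct sum theorem. A sketch that estimates the operator norm at several stable ranks must pay the sum of the individual costs. If stable rank is replaced by rank, it pays only their maximum. The same method raises the lower bound for estimating the rank-$k$ residual error to $\Omega(k^2\epsilon^{-2}\log(1/\epsilon))$ whenever $k\le \mathrm{poly}(1/\epsilon)$.

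## 1 Introduction

A linear sketch of a matrix $A$ is a list of random linear measurements of its entries. It can be maintained in one pass over a stream of arbitrary updates, and its *dimension* is the number of measurements. Andoni and Nguyễn [AN13] showed that a small sketch suffices to estimate the heavy eigenvalues of $A$, although the eigenvectors are far too long to store.

Their two heavy hitter theorems are spectral counterparts of CountMin [CM05] and CountSketch [CCF02]. For $p=1$ and $p=2$, they estimate $|\lambda_i|^p$ with error $\epsilon|\lambda_i|^p$ plus a $1/k$ fraction of the mass outside the top $k$ eigenvalues. In both cases the dimension is about $k^2/\epsilon^4$. They also point out that the logarithmic factor paid by vector heavy hitters does not arise, because an eigenvalue has no index to recover.

The relative error in these theorems lets the largest eigenvalues be estimated less precisely than the others. In a point query to CountMin, by contrast, all coordinates get the same additive error. This suggests the following question.

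*If every $|\lambda_i|^p$ is wanted to within $\epsilon\sum_j|\lambda_j|^p$, do $p=1$ and $p=2$ still cost the same, and is there still no logarithm?*

An eigenvalue that holds a $1/r$ fraction of the mass must now be found to relative error $\epsilon r$. For any one value of $r$, this turns out to cost $\Theta(\epsilon^{-2})$ measurements. There are $\log(1/\epsilon)$ dyadic values of $r$, so the issue is whether they can share their measurements. We show that they can for each fixed $p<2$, and that they cannot for $p=2$.

### 1.1 Results

We write $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues of a symmetric matrix and $s_1\ge s_2\ge\cdots$ for singular values. Let
$$x^{\langle p\rangle}=\operatorname{sign}(x)|x|^p,\qquad T_{p,k}(A)=\sum_{j>k}s_j(A)^p,\qquad H=\min\Big\{\frac1{2-p},\ \log\frac1\epsilon\Big\}.$$
Logarithms are to base 2. Unless stated otherwise, constants are absolute, and in particular do not depend on $p$.

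**Theorem 1.1 ($\ell_p$ heavy eigen-hitters).** *Let $1\le p\le2$, $0<\epsilon\le 1/2$ and $n,k\ge1$. There is a linear sketch of dimension $O(Hk^2/\epsilon^2)$ with the following property. For every real symmetric $n\times n$ matrix $A$, with probability at least $9/10$, it yields numbers $\tilde\lambda_i$ such that*
$$\big|\tilde\lambda_i^{\langle p\rangle}-\lambda_i(A)^{\langle p\rangle}\big|\le\epsilon\Big(|\lambda_i(A)|^p+\frac1kT_{p,k}(A)\Big)\qquad\text{for all }i\in[n].\tag{1}$$

The tail term in (1) is smaller than that of [AN13] by a factor $\epsilon$, and the estimates are signed for every $p$. Our main result is that the dimension is optimal in all three parameters.

**Theorem 1.2 (Lower bound).** *There is $\epsilon_0>0$ such that the following holds for $1\le p\le 2$, $\epsilon\le\epsilon_0$, $k\ge1$ and $n\ge k/\epsilon^2$. Every linear sketch that achieves (1) with probability $2/3$ has dimension $\Omega(Hk^2/\epsilon^2)$. This remains true if only $i=1$ is required and $T_{p,k}$ is replaced by the full sum $T_{p,0}$.*

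In particular, estimating $\|A\|^2$ to within $\epsilon\|A\|_F^2$ takes $\Theta(\epsilon^{-2}\log(1/\epsilon))$ measurements, while $O(\epsilon^{-2})$ suffice for $\|A\|_F^2$ itself. The next theorem isolates the reason. The *stable rank* of $A$ is $\|A\|_F^2/\|A\|^2$.

**Theorem 1.3 (Rank versus stable rank).** *There are constants $C,c>0$ such that the following holds. Let $\mathcal R$ be a finite set of powers of two, all at least $C$. Let $0<\theta_r\le c$ for $r\in\mathcal R$, and let $n\ge C\max_r r/\theta_r^2$.*

*We want one linear sketch of $n\times n$ matrices that serves every $r\in\mathcal R$: given $r$, it must determine $\|A\|$ within a factor $1\pm\theta_r$, with probability $2/3$, for each $A$ in a class $\mathcal C_r$. The least possible dimension is*

- *$\Theta(\max_{r}r^2/\theta_r^2)$ if $\mathcal C_r$ consists of the matrices of rank at most $r$;*
- *$\Theta(\sum_{r}r^2/\theta_r^2)$ if $\mathcal C_r$ consists of the matrices of stable rank at most $r$.*

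The logarithm also appears in the third problem of [AN13].

**Theorem 1.4 (Residual error).** *For every $\delta>0$ there are $c_\delta,\epsilon_\delta>0$ such that the following holds for $\epsilon\le\min\{\epsilon_\delta,k^{-\delta}\}$ and $n\ge k/\epsilon^2$. Every linear sketch that estimates $\sum_{j>k}s_j(A)^2$ within a factor $1\pm\epsilon$, with probability $2/3$, for each $n\times n$ matrix $A$ has dimension at least $c_\delta k^2\epsilon^{-2}\log(1/\epsilon)$.*

All bounds count real measurements and exclude the random seed. The lower bounds allow arbitrary measurements and decoders. The decoder of Theorem 1.1 solves a non-convex least squares problem of size $\mathrm{poly}(k/\epsilon)$, and we make no claim about its running time. We do not prove an upper bound matching Theorem 1.4.

### 1.2 Related work

**Sketching eigenvalues.** Swartworth and Woodruff [SW23] estimate all eigenvalues to within $\eta\|A\|_F$ using $O(\eta^{-4})$ measurements, which is optimal. For error $\epsilon\sum_js_j$ on the eigenvalues, or $\epsilon\|A\|_F^2$ on their squares, their analysis gives dimension $O(\epsilon^{-4})$.

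Li and Woodruff [LW16] proved that estimating the operator norm of an $(r/\theta^2)\times r$ matrix within $1\pm\theta$ needs $\Omega(r^2/\theta^2)$ measurements. This is the closest predecessor of our lower bounds. It gives $\Omega(k^2/\epsilon^2)$ for (1), and it is the lower bound in the first case of Theorem 1.3.

**Residual error and Schatten norms.** Li, Lin and Woodruff [LLW24] showed that bilinear sketches for the residual error have size $\Theta(k^2/\epsilon^4)$. For general sketches they proved a lower bound of $\Omega(k^2/\epsilon^2)$, which Theorem 1.4 shows is not tight.

The nuclear norm has no sketch of dimension independent of $n$ [LNW14]; see [Yan26] for near-optimal bounds on Schatten norms. So the decoder of Theorem 1.1 has to work without knowing its own error allowance.

**Statistics and compressed sensing.** We borrow several tools:

- the equation locating the outliers of a low-rank perturbation [BN11], and its inversion using the observed bulk [Nad14];
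- the least squares decoding argument of [CDD09], followed by a one-step correction as in the debiased Lasso [JM14];
- Lepski's rule for choosing a scale [Lep91];
- the truncated second moment method [IS03, LW16], and moment matching [LNS99].

Azizyan, Krishnamurthy and Singh [AKS18] showed that, in covariance estimation, a sample seen through a random $\kappa$ of its $r$ dimensions is worth about $(\kappa/r)^2$ full samples. Lemma 4.3 is a bound of this kind for arbitrary sketches.

### 1.3 Techniques

For the lower bound, picture a sketch that reads $\kappa_a$ entries from row $a$ of a noisy matrix of rank about $r$. That row is worth $\min\{1,\kappa_a/r\}^2$ samples from an $r$-dimensional Gaussian. Accuracy $\theta$ needs $r/\theta^2$ samples, which suggests
$$\frac1r\sum_a\min\{\kappa_a,r\}^2\gtrsim\frac{r^2}{\theta^2}.$$
Summed over all dyadic $r$, the left side is only $O(\sum_a\kappa_a)$. A row is thus used efficiently only at the scale $r\approx\kappa_a$.

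For a general sketch, the $\kappa_a$ become the eigenvalues of a partial trace. They control only the *trace* of the information about the covariance, and a sketch may concentrate that information in a few directions. We therefore perturb the covariance by a Gaussian matrix before planting a spike in it. The perturbation hides the spike in the few well-measured directions, and the sketch is too weak in the others.

For the upper bound, we form one bilinear sketch $G_rAG_r^T$ per scale, but we store only a Gaussian sketch of their weighted concatenation. Decoding returns each $G_rAG_r^T$ plus white noise, whose level is set by the weighted tails of *all* scales. For $p<2$, the weights can be chosen so that each eigenvalue contributes a geometric series to this noise. The sum of that series is the factor $H$.

## 2 Preliminaries

We use $\|\cdot\|$ for Euclidean and operator norms, and write $x_+=\max\{x,0\}$. Matrix spaces carry the Frobenius inner product. For any matrix $X$, the symmetric matrix
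$$\bar X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$$
has nonzero eigenvalues $\pm s_i(X)$. We use the inequalities of Weyl and Cauchy freely, together with the following form of Ostrowski's theorem.

**Lemma 2.1** ([HJ13, Section 4.5]; compare [AN13, Lemma 3.2]). *Let $D$ be symmetric $r\times r$. Let $F$ be $t\times r$, with $t\ge2r$ and $0\prec aI\preceq F^TF\preceq bI$. Then $a\lambda_i(D)_+\le\lambda_i(FDF^T)\le b\lambda_i(D)_+$ for $i\le r$.*

**Fact 2.2** ([DS01]). *For a standard Gaussian $a\times b$ matrix with $a\ge b$, each of the events $s_1>\sqrt a+\sqrt b+u$ and $s_b<\sqrt a-\sqrt b-u$ has probability at most $e^{-u^2/2}$.*

The bound on $s_1$ also holds for a standard Gaussian element $(G+G^T)/2$ of the space of symmetric matrices.

**Fact 2.3** ([Gor88]). *Let $\mathcal C$ be a cone of Gaussian width $w=\mathbb E\sup\{\langle g,y\rangle:y\in\mathcal C,\|y\|=1\}$. Let $S$ have $m\ge C(w^2+1)$ rows and independent $N(0,1/m)$ entries. With probability at least $0.99$, $\|Sy\|\ge\|y\|/2$ for all $y\in\mathcal C$.*

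The next two facts are standard. Appendix A derives them in the form we need.

**Fact 2.4.** *Let $G$ have $t$ rows and independent $N(0,1/t)$ entries.*

*(a) Suppose $G$ has $r\le t$ columns, $W$ is a fixed $t\times t$ matrix with $\|W\|\le1$, and $u\ge1$. Then $\|G^TWG-\frac{\operatorname{tr}W}{t}I\|\le Cu\sqrt{r/t}$ with probability at least $1-2e^{-ur}$.*

*(b) For a fixed symmetric $A$, $\|GAG^T-\frac{\operatorname{tr}A}{t}I\|\le C(\|A\|+\|A\|_F/\sqrt t)$ with probability at least $1-2e^{-t}$.*

**Fact 2.5.** *Let $X=vw^T$, where $v,w$ are independent uniform unit vectors in $\mathbb R^r$.*

*(a) If $\|B\|_F\le r/2$, then $\mathbb Ee^{\langle B,X\rangle}\le e^{1/4}$.*

*(b) If $R$ is an operator on $\mathbb R^{r\times r}$ with $0\preceq R\preceq\frac r8I$, then $\mathbb Ee^{\langle X,RX\rangle}\le e^{4\operatorname{tr}R/r^2}$.*

## 3 Heavy hitters for eigenvalues

This section proves Theorem 1.1 and the upper bounds in Theorem 1.3. We begin by reading eigenvalues off a noisy bilinear sketch.

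### 3.1 An outlier lemma

Let $M$ be symmetric $t\times t$, with $t>2r$. For $i\le r$, define the harmonic mean of the distances from $\lambda_i(M)$ to the bulk:
$$a_i(M)=\Bigg(\frac1{t-2r}\sum_{r<j\le t-r}\frac1{\lambda_i(M)-\lambda_j(M)}\Bigg)^{-1}.$$
Set $a_i(M)=0$ if one of the distances vanishes, or if $i>r$.

**Lemma 3.1.** *There are constants $C_0,c_0>0$ with $C_0c_0\le1/2$ and $c_0\le1/4$ such that the following holds whenever $\theta=\sqrt{r/t}\le c_0$. Fix symmetric matrices $D$ of size $r$ and $E_1,E_2$ of size $t$. Let $G$ be $t\times r$ with independent $N(0,1/t)$ entries. With probability at least $1-8e^{-r}$, simultaneously for all reals $\mu,\sigma,\tau$ and all symmetric $\Delta$ with*
$$\|E_1\|+|\sigma|\|E_2\|\le\tau,\qquad\|\Delta\|\le\theta\tau,$$
*the matrix $M=GDG^T+\mu I+E_1+\sigma E_2+\Delta$ satisfies, for each $i\le r$:*

- *if $\lambda_i(D)>10\tau$, then $|a_i(M)-\lambda_i(D)|\le C_0\theta\lambda_i(D)$;*
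- *otherwise, $0\le a_i(M)\le15\tau$.*

*Proof.* For each $j\ge0$, apply Fact 2.4(a) with $u=j+1$ to the $2^j$ products of length $j$ in $E_1/\|E_1\|$ and $E_2/\|E_2\|$, omitting a matrix that is zero. All these bounds hold with probability at least $1-8e^{-r}$, and we assume that they do. The empty product gives $0.9I\preceq G^TG\preceq1.1I$ if $c_0$ is small.

Since $a_i(M)$ does not depend on $\mu$, take $\mu=0$. Put $E=E_1+\sigma E_2$ and $M_0=GDG^T+E$. For $z>2\tau$, let
$$\varphi(z)=\tfrac1t\operatorname{tr}(zI-E)^{-1}\in\big[\tfrac2{3z},\tfrac2z\big].$$
Expanding the resolvent into products gives
$$\big\|G^T(zI-E)^{-1}G-\varphi(z)I\big\|\le\frac{C\theta}z\sum_{j\ge0}(j+1)(\tau/z)^j\le\frac{4C\theta}z.\tag{2}$$
Since $GDG^T$ has rank at most $r$, we also have
$$-\tau\le\lambda_{j+r}(E)\le\lambda_j(M_0)\le\lambda_{j-r}(E)\le\tau\qquad(r<j\le t-r).\tag{3}$$

Suppose $\lambda_i(D)\le10\tau$. Then $\lambda_i(M_0)\le12\tau$ by Lemma 2.1. By (3), every distance in the definition of $a_i(M)$ is at most $13\tau+2\theta\tau\le15\tau$.

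Now suppose $\lambda=\lambda_i(D)>10\tau$. Then $z=\lambda_i(M_0)>8\tau$. Let $F=(zI-E)^{-1/2}G$. The matrix $M_0-zI$ is congruent to $FDF^T-I$, so $\lambda_i(FDF^T)=1$ by the law of inertia. Lemma 2.1 and (2) give $\lambda\varphi(z)=1+O(\theta)$.

By (3), the average of $1/(z-\lambda_j(M_0))$ over $r<j\le t-r$ lies between two averages of $1/(z-\lambda_j(E))$, each omitting $2r$ indices. It therefore equals $(1+O(r/t))\varphi(z)$. Hence $a_i(M_0)=(1+O(\theta))\lambda$. Finally, each distance exceeds $7\tau$, and adding $\Delta$ changes it by at most $2\theta\tau$. ∎

### 3.2 Superposing the scales

The sketch has the following parameters: a finite set $\mathcal R$ of powers of two, all at least 8; positive weights $\omega_r$; a number $H\ge1$; and a power of two $m_0$. We require $\theta_r:=r/\sqrt{m_0}\le c_0$ for all $r\in\mathcal R$. Put $t_r=m_0/r$, so that $\theta_r=\sqrt{r/t_r}$.

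Let $G_r$ be $t_r\times n$ with independent $N(0,1/t_r)$ entries. The tuple
$$x=(\omega_rG_rAG_r^T)_{r\in\mathcal R}$$
lies in the Euclidean space $\mathcal X$ of tuples of symmetric matrices. **The sketch is $(S_1x,S_2x)$**, where $S_1,S_2:\mathcal X\to\mathbb R^m$ have independent $N(0,1/m)$ entries and $m=\lceil CHm_0\rceil$ for a large constant $C$.

For $b>0$, define the cone
$$\mathcal M_b=\Big\{(K_r+\mu_rI)_{r}\in\mathcal X:\ \mu_r\in\mathbb R,\ \sum_r\operatorname{rank}(K_r)/r\le b\Big\}.$$
The decoder computes
$$\hat x\in\arg\min_{y\in\mathcal M_2}\|S_1x-S_1y\|,\qquad\tilde x=\hat x+S_2^T(S_2x-S_2\hat x),\qquad a_i^{(r)}=a_i(\tilde x_r/\omega_r).$$

**Lemma 3.2.** *Let $\nu\ge0$ and $\tau_r=\nu/(\omega_r\sqrt r)$. Suppose that for each $r\in\mathcal R$ the spectral decomposition of $A$ splits as $A=A_r'+A_r''$, where*

1. *$\operatorname{rank}A_r'\le r$, $\ \|A_r''\|\le2\tau_r$ and $\|A_r''\|_F^2\le2r\tau_r^2$;*
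2. *$\sum_r\operatorname{rank}(A_r')/r\le2$;*
3. *$\sum_r\omega_r^2\|A_r''\|_F^2\le8H\nu^2$.*

*Then, for a constant $C_1$, the following holds with probability at least $9/10$ for all $r$ and $i$. If $\lambda_i(A)>C_1\tau_r$, then $|a_i^{(r)}-\lambda_i(A)|\le C_0\theta_r\lambda_i(A)$. Otherwise $0\le a_i^{(r)}\le2C_1\tau_r$.*

*Proof.* Write
$$G_rAG_r^T=G_rA_r'G_r^T+\mu_rI+E_r,\qquad\mu_r=\operatorname{tr}(A_r'')/t_r.$$
Summing the variances of the entries gives $\mathbb E\|E_r\|_F^2=(1+1/t_r)\|A_r''\|_F^2$. Let $x^*=x-(\omega_rE_r)_r$. Then $x^*\in\mathcal M_2$ by condition 2. By condition 3 and Markov's inequality, $\|x-x^*\|^2\le1600H\nu^2$ with probability at least $0.99$.

*The first sketch.* We bound the width of $\mathcal M_4$. Let $y=(K_r+\mu'_rI)_r\in\mathcal M_4$ be a unit vector, and put $q_r=\operatorname{rank}K_r$. Then $q_r\le4r\le t_r/2$, so $y_r$ has the eigenvalue $\mu'_r$ at least $t_r/2$ times. Hence
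$$|\mu'_r|\le\sqrt{2/t_r}\,\|y_r\|_F,\qquad\|K_r\|_F\le3\|y_r\|_F.$$
These bounds also show that $\mathcal M_2$ is closed. For a standard Gaussian $g\in\mathcal X$, Cauchy–Schwarz gives
$$\langle g,y\rangle\le3\max_r\frac{\|g_r\|}{\sqrt{t_r}}\Big(\sum_rq_rt_r\Big)^{1/2}+\Big(2\sum_r\frac{(\operatorname{tr}g_r)^2}{t_r}\Big)^{1/2}.$$
Here $\sum_r q_rt_r\le4m_0$. The maximum has expectation $O(1)$ by Fact 2.2, because the $t_r$ are distinct integers. The last term has expectation at most $\sqrt{2|\mathcal R|}$. So the width is $O(\sqrt{m_0})$.

With probability at least $0.98$, the conclusion of Fact 2.3 holds on $\mathcal M_4\supseteq\mathcal M_2-\mathcal M_2$, and also $\|S_1(x-x^*)\|\le2\|x-x^*\|$. In that case the minimizer $\hat x$ exists, and
$$\|\hat x-x^*\|\le2\|S_1(\hat x-x^*)\|\le4\|S_1(x-x^*)\|\le8\|x-x^*\|.$$
Thus $e=x-\hat x$ has norm $O(\sqrt H\nu)$.

*The second sketch.* Condition on the $G_r$ and on $S_1$. If $e\neq0$, rotational invariance gives
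$$S_2^TS_2e=\xi e+\sqrt{\xi/m}\,\|e\|\,g_\perp,$$
where $m\xi$ is $\chi^2_m$ and $g_\perp$ is an independent standard Gaussian in $e^\perp$. Take a fresh standard normal $\zeta$ and set $g=g_\perp+\zeta e/\|e\|$. Then $g$ is a standard Gaussian in $\mathcal X$, independent of the $G_r$, and
$$\tilde x=x+\sqrt{\xi/m}\,\|e\|\,g+\big(\xi-1-\zeta\sqrt{\xi/m}\big)e.$$
If $e=0$, this holds trivially with a fresh $g$.

With probability at least $0.99$, the coefficient of $g$ and the norm of the last term are both $O(\|e\|/\sqrt m)$. By the choice of $m$, both are then at most $\nu/\sqrt{m_0}=\omega_r\tau_r/\sqrt{t_r}$. Therefore
$$\tilde x_r/\omega_r=G_rA_r'G_r^T+\mu_rI+E_r+\sigma_rg_r+\Delta_r,\qquad|\sigma_r|,\ \|\Delta_r\|\le\tau_r/\sqrt{t_r}\le\theta_r\tau_r.$$

*The eigenvalues.* Take $C_1\ge10$ large. By condition 1 and Facts 2.2 and 2.4(b), we have $\|E_r\|+|\sigma_r|\|g_r\|\le C_1\tau_r/10$, except with probability $3e^{-t_r}$.

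Write $G_rA_r'G_r^T=GDG^T$, where $D$ lists the nonzero eigenvalues of $A_r'$. Pad $D$ to size $r$ with zeros, and pad $G$ with fresh Gaussian columns. The ranges of $A_r'$ and $A_r''$ are orthogonal, so $G$ is independent of $(E_r,g_r)$.

Apply Lemma 3.1 with $\tau=C_1\tau_r/10$. The lemma is uniform in $\sigma$ and $\Delta$, so their dependence on $G$ is harmless. Above $C_1\tau_r$, the matrices $D$ and $A$ have the same eigenvalues, and the claim follows. The total failure probability is at most $0.04+\sum_r11e^{-r}<0.1$. ∎

### 3.3 $\ell_p$ heavy hitters

*Proof of Theorem 1.1.* It suffices to prove (1) with $O(\epsilon)$ in place of $\epsilon$, assuming that $1/\epsilon$ is a power of two. Let $r_0$ be the least power of two that is at least $8k$, and let $r_1=r_0/\epsilon$. Use
$$\mathcal R=\{r_0,2r_0,\dots,r_1\},\qquad\omega_r^2=r^\gamma\quad\text{with}\quad\gamma=2/p-1\in[0,1].$$
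Let $m_0$ be the least power of two that is at least $(r_1/c_0)^2$. The dimension is $O(Hk^2/\epsilon^2)$, and $\theta_r\le r/r_1$.

*The conditions of Lemma 3.2.* Put $T=T_{p,k}(A)$ and $\nu=T^{1/p}$, so that $\tau_r^p=T/r$. Let $A_r'$ contain the $k$ eigenvalues of largest magnitude, along with every other eigenvalue with $s_j^p>2T/r$. If $T=0$ the conditions are immediate, so assume $T>0$.

The rank of $A_r'$ is at most $k+r/2\le r$. Also $\|A_r''\|\le2\tau_r$ and $\|A_r''\|_F^2\le(2T/r)^\gamma T\le2r\tau_r^2$. This is condition 1. For condition 2,
$$\sum_r\frac{\operatorname{rank}A_r'}r\le\frac{2k}{r_0}+\sum_{j>k}\ \sum_{r>2T/s_j^p}\frac1r\le\frac14+\sum_{j>k}\frac{s_j^p}T\le2.$$
For condition 3, note that $1-2^{-\gamma}\ge\gamma/2\ge(2-p)/4$. So for every $y>0$,
$$\sum_{r\in\mathcal R,\ r\le y}r^\gamma\le y^\gamma\min\{|\mathcal R|,(1-2^{-\gamma})^{-1}\}\le4Hy^\gamma.$$
Since $2-p\gamma=p$, this gives
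$$\sum_r\omega_r^2\|A_r''\|_F^2=\sum_{j>k}s_j^2\sum_{r\le2T/s_j^p}r^\gamma\le4H(2T)^\gamma\sum_{j>k}s_j^p\le8H\nu^2.$$

*Choosing a scale.* Fix $i$, and define the nonempty intervals
$$I_r=\{y\ge0:|a_i^{(r)}-y|\le C_0\theta_ry\}.$$
Let $\hat r$ be the smallest scale for which $\bigcap_{r\ge\hat r}I_r$ is nonempty, and let $u_i$ be a point of this intersection. This rule does not use $T$.

Assume the conclusion of Lemma 3.2, and put $\lambda=\lambda_i(A)_+$. If $\lambda\le C_1\tau_{r_1}$, then $u_i\in I_{r_1}$ gives $u_i\le4C_1\tau_{r_1}$. Hence $|u_i^p-\lambda^p|=O(T/r_1)$.

Otherwise, let $r$ be the smallest scale with $\lambda>C_1\tau_r$. Every $I_{r'}$ with $r'\ge r$ contains $\lambda$, so $\hat r\le r$ and $u_i\in I_r$. Hence $|u_i^p-\lambda^p|=O(\theta_r\lambda^p)$. If $r=r_0$, this is $O(\epsilon\lambda^p)$. If $r>r_0$, minimality gives $\lambda^p=O(T/r)$, and the error is $O(T/r_1)$. In all cases,
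$$|u_i^p-\lambda_i(A)_+^p|=O\big(\epsilon\lambda_i(A)_+^p+\epsilon T/k\big).$$

An independent copy of the sketch gives estimates $u_i'$ for $-A$. Taking medians over a constant number of repetitions raises the joint success probability to $9/10$. We output $\tilde\lambda_i^{\langle p\rangle}=u_i^p-(u'_{n+1-i})^p$. ∎

*Proof of the upper bounds in Theorem 1.3.* For rank, apply Theorem 1.1 to $\bar A$ with $p=k=1$ and $\epsilon=\min_r\theta_r/(2r)$. If $A$ has rank at most $r$, the error on $\lambda_1(\bar A)=\|A\|$ is at most $2\epsilon r\|A\|\le\theta_r\|A\|$.

For stable rank, we concatenate one sketch for each element of $\mathcal R$. To handle stable rank at most $\rho$ with accuracy $\theta$, apply Lemma 3.2 to $\bar A$ with a single scale $r=O(\rho)$ satisfying $r>2C_1^2\rho$. Take $\omega_r=H=1$ and $\nu=\|\bar A\|_F$, and let $A_r'$ contain the $r$ eigenvalues of largest magnitude. The three conditions hold, and $C_1\tau_r<\|A\|$. So $m_0=O(\rho^2/\theta^2)$ suffices. ∎

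## 4 Lower bounds

Fix a deterministic sketch of $N\times N$ matrices. Only the span of its measurements matters, so we may write it as $A\mapsto(\langle L_i,A\rangle)_{i\le m}$ with $L_1,\dots,L_m$ orthonormal.

### 4.1 Budgets and hard instances

Let $\Gamma=\sum_iL_iL_i^T$ have eigenvalues $\kappa_1,\dots,\kappa_N$. They sum to $m$. Define the *budget at scale $r$* by
$$b_r=\frac1r\sum_a\min\{\kappa_a,r\}^2+\frac m{r^2}.$$

**Lemma 4.1.** $\sum_{r=1,2,4,\dots}b_r\le6m$.

*Proof.* Over powers of two, $\sum_{r\le\kappa}r\le2\kappa$, $\ \sum_{r>\kappa}\kappa^2/r\le2\kappa$ and $\sum_r r^{-2}\le2$. ∎

The hard distribution $\mathcal D(\pi)$ has parameters $r,\theta,q$ and a probability measure $\pi$ on $[0,100]$. First draw the $r\times r$ matrix
$$Y=W+\sum_{l=1}^q\beta_lv_lw_l^T.$$
Here $W$ has $N(0,1/r)$ entries, the $v_l,w_l$ are uniform unit vectors, and $\beta_l\sim\pi$, all independently. Then let
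$$A=\frac{\sqrt r}N\Big(\frac{UV^T}{\sqrt{2r}}+Z\Big).$$
The matrix $U\in\mathbb R^{N\times2r}$ has independent $N(0,2I+\theta\bar Y)$ rows. The matrices $V\in\mathbb R^{N\times2r}$ and $Z\in\mathbb R^{N\times N}$ are standard Gaussian and independent of the rest. If $2I+\theta\bar Y$ is not positive semidefinite, set $A=0$.

We always take $q\le r/400$. By Fact 2.2, $\|W\|\le3$ except with probability $e^{-r/2}$. Normalizing the columns of a Gaussian matrix, the same fact shows that, except with probability $4e^{-r/800}$,
$$\text{the matrices }(v_1,\dots,v_q)\text{ and }(w_1,\dots,w_q)\text{ have all singular values in }[\tfrac12,2].\tag{4}$$

**Lemma 4.2.** *There is a constant $C_2$ such that the following holds if $\theta\le1$ and $N\ge C_2r/\theta^2$. Given any $Y$ with $\theta\|Y\|\le1$, with probability at least $1-5e^{-r}$,*
$$\Big|s_i(A)^2-1-\frac\theta2s_i(Y)\Big|\le\frac\theta2\quad(i\le r),\qquad\sum_js_j(A)^p\le13r\Big(\frac Nr\Big)^{1-p/2}\quad(1\le p\le2).$$

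*Proof.* For a standard Gaussian matrix $U_0$, we have
$$A=\frac{U_0}{\sqrt N}\Big(I+\frac\theta2\bar Y\Big)^{1/2}\frac{V^T}{\sqrt N}+\frac{\sqrt r}NZ.$$
By Fact 2.2, with the stated probability, the two outer factors have singular values in $1\pm3\sqrt{r/N}$ and the last term has norm at most $3\sqrt{r/N}$. Thus $s_i(A)=\sqrt{1+\theta s_i(Y)/2}+O(\sqrt{r/N})$ for $i\le r$, which gives the first claim.

For the second, the top $2r$ singular values satisfy $s_j^p\le2$, and all the others are at most $3\sqrt{r/N}$. ∎

### 4.2 Hiding a spike

Condition on $V$, and let $S$ be the linear map $U\mapsto(\langle L_i,UV^T\rangle/\sqrt{2r})_{i\le m}$. Up to a fixed scalar, the sketch is $S(U)+z$ with $z\sim N(0,I_m)$. For $X\in\mathbb R^{r\times r}$, define
$$F=(SS^T+I)^{-1/2}S,\qquad\Phi(X)=F(I_N\otimes\bar X)F^T,\qquad Q=\Phi^*\Phi.$$
If the rows of $U$ had covariance $I+\bar X$, then $(SS^T+I)^{-1/2}(S(U)+z)$ would have covariance $I+\Phi(X)$.

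Since $\|F\|\le1$, we have $\Phi(X)^2\preceq F(I\otimes\bar X^2)F^T$. Also $\sum_e\bar e^2=rI$ for any orthonormal basis $\{e\}$ of $\mathbb R^{r\times r}$. Hence
$$\|\Phi(X)\|\le\|X\|_F,\qquad\sum_e\Phi(e)^2\preceq rI.\tag{5}$$

**Lemma 4.3.** $\mathbb E_V\operatorname{tr}Q\le4rb_r$.

*Proof.* Let $F_c:\mathbb R^N\to\mathbb R^m$ be the part of $F$ that acts on column $c$ of $U$. Put $J_1=\sum_{c\le r}F_c^TF_c$, $\ J_2=\sum_{c>r}F_c^TF_c$ and $J=J_1+J_2$. Then
$$\operatorname{tr}Q=\sum_{c,d\le r}\|F_cF_{r+d}^T+F_{r+d}F_c^T\|_F^2\le4\langle J_1,J_2\rangle\le\|J\|_F^2.$$
From $F^TF\preceq I$ and $F^TF\preceq S^TS$ we obtain
$$J\preceq2rI,\qquad J\preceq\hat\Gamma:=\frac1{2r}\sum_iL_iVV^TL_i^T.$$
Let $\Pi$ project onto the eigenvectors of $\Gamma$ with $\kappa_a\le r$, and let $h$ be the number of $\kappa_a$ that exceed $r$. By interlacing,
$$\|J\|_F^2\le4r^2h+\|\Pi J\Pi\|_F^2\le4r^2h+\|\Pi\hat\Gamma\Pi\|_F^2.$$

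Now $\mathbb E\hat\Gamma=\Gamma$. The entry $\hat\Gamma_{ab}$ is an average of $2r$ independent Gaussian quadratic forms with matrix $C_{ab}=\sum_iL_i^Te_ae_b^TL_i$. Its variance is therefore at most $\|C_{ab}\|_F^2/r$. Moreover,
$$\sum_{a,b}\|C_{ab}\|_F^2=\sum_{i,i'}\langle L_i,L_{i'}\rangle^2=m.$$
So $\mathbb E\operatorname{tr}Q\le4r^2h+\sum_{\kappa_a\le r}\kappa_a^2+m/r\le4rb_r$. ∎

The next lemma is the main step. It shows that, in the presence of $W$, a bound on the trace of $Q$ is enough to hide a spike.

**Lemma 4.4.** *Let $0<\eta\le1/2$, and put $\rho=10^4/\eta^2$ and $\alpha=1/(200\rho^2)$. Suppose that $\theta\le\alpha$, and fix $V$ with $\operatorname{tr}Q\le\alpha r^3/\theta^2$. Fix $Y_0$ with $\|Y_0\|\le400$, and generate $A$ from $Y=Y_0+W+\beta vw^T$, where $v,w$ are independent uniform unit vectors.*

*Let $\pi,\pi'$ be probability measures on $[0,100]$ whose moments agree up to order $j\ge0$. Then the laws of the sketch under $\beta\sim\pi$ and $\beta\sim\pi'$ are at total variation distance at most $\eta^{j+1}+3e^{-\alpha r}$.*

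*Proof.* Let $P$ project onto the eigenvectors of $Q$ with eigenvalue above $r/\theta^2$. Write $X=vw^T$ and $X_\perp=(I-P)X$. Then
$$\|\Phi(X_\perp)\|\le1,\qquad\|\Phi(X_\perp)\|_F^2\le r/\theta^2.\tag{6}$$

*Step 1: a more informative experiment.* Suppose that we observe
$$W'=W+\beta PX\qquad\text{and}\qquad y\sim N\big(0,I+\beta\theta\Phi(X_\perp)\big),$$
which are independent given $(\beta,X)$. The row covariance of $U$ splits as
$$2I+\theta\bar Y=\big(I+\theta\,\overline{Y_0+W'}\big)+\big(I+\beta\theta\,\overline{X_\perp}\big).$$
When $\|W\|\le3$, both summands are positive definite, because $503\theta<1$. Draw $U'$ with independent Gaussian rows whose covariance is the first summand. Then, given $(W,\beta,X)$, the vector $S(U')+(SS^T+I)^{1/2}y$ has exactly the law of the sketch.

This simulation uses only $(W',y)$. At a cost of $2e^{-r/2}$, it therefore suffices to bound the distance between the two laws of $(W',y)$.

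*Step 2: the second moment.* Let $\ell_{\beta,X}$ be the likelihood ratio of $(W',y)$ against the case $\beta=0$, and let $\mathbb E_0$ denote expectation in that case. Gaussian integration gives $\mathbb E_0[\ell_{\beta,X}\ell_{\beta',X'}]=\psi_{X,X'}(\beta\beta')$, where
$$\psi_{X,X'}(\zeta)=e^{\zeta r\langle PX,PX'\rangle}\det\big(I-\zeta\theta^2\Phi(X_\perp)\Phi(X'_\perp)\big)^{-1/2}.$$
Since $\rho\theta^2\le1/2$, this function is analytic on a neighborhood of the complex disk $|\zeta|\le\rho$. Put
$$\tilde Q=P+\frac{\theta^2}{2r}Q(I-P).$$
Then $0\preceq\tilde Q\preceq I$ and $\tilde Q\preceq\theta^2Q/r$. Hence $\operatorname{tr}\tilde Q^2\le\operatorname{tr}\tilde Q\le\alpha r^2$.

Expand the logarithm of the determinant, using $|\operatorname{tr}B^d|\le\|B\|_F^2\|B\|^{d-2}$ for $d\ge2$. On the disk, this gives
$$|\psi_{X,X'}(\zeta)|\le\exp\Big(r\operatorname{Re}\zeta\,\langle\tilde QX,X'\rangle+\tfrac12\langle X',R_XX'\rangle\Big).$$
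Here $R_X$ is the positive semidefinite operator defined by
$$\langle X',R_XX'\rangle=\rho^2\theta^4\|\Phi(X_\perp)\Phi(X'_\perp)\|_F^2.$$
By (5) and (6), we have $\|R_X\|\le\rho^2\theta^2r\le r/8$ and $\operatorname{tr}R_X\le\rho^2\theta^2r^2\le r^2/8$.

Call $X$ *good* if $\|\tilde QX\|_F\le1/(4\rho)$. Apply Fact 2.5(b) with $R=\frac r8\tilde Q^2$. Markov's inequality then gives
$$\Pr[X\text{ is not good}]\le\exp\Big(\frac{\alpha r}2-\frac r{128\rho^2}\Big)\le e^{-\alpha r}.$$
For good $X$, the matrix $2r\operatorname{Re}\zeta\,\tilde QX$ has Frobenius norm at most $r/2$. Cauchy–Schwarz and both parts of Fact 2.5 therefore give $\mathbb E_{X'}|\psi_{X,X'}(\zeta)|\le e^{1/8}e^{1/4}<2$. Consequently, for independent $X,X'$, the function
$$f(\zeta)=\mathbb E\big[\psi_{X,X'}(\zeta)\,\mathbf 1\{X,X'\text{ good}\}\big]=\sum_{d\ge0}f_d\zeta^d$$
is bounded by 2 on the disk. Cauchy's estimate gives $|f_d|\le2\rho^{-d}$.

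*Step 3: the moments.* Let $\ell_\pi=\mathbb E_{\beta\sim\pi,X}[\ell_{\beta,X}\mathbf 1\{X\text{ good}\}]$. Then
$$\mathbb E_0(\ell_\pi-\ell_{\pi'})^2=\sum_df_d\big(\mathbb E_\pi\beta^d-\mathbb E_{\pi'}\beta^d\big)^2\le2\sum_{d>j}(10^4/\rho)^d\le4\eta^{2(j+1)}.$$
So the two laws of $(W',y)$ are at distance at most $\frac12\mathbb E_0|\ell_\pi-\ell_{\pi'}|+e^{-\alpha r}\le\eta^{j+1}+e^{-\alpha r}$. Adding the cost of Step 1 proves the lemma. ∎

### 4.3 The direct sum

**Lemma 4.5.** *Fix $N$ and $\eta$, and let $\alpha$ be as in Lemma 4.4. For each $r$ in a set $\mathcal R$ of powers of two, take a pair $\mathcal D(\pi),\mathcal D(\pi')$ with parameters $r$, $\theta_r\le\alpha$ and $q\le r/400$. Assume that the moments of $\pi,\pi'$ agree up to order $j$, and that*
$$q\big(\eta^{j+1}+7e^{-\alpha r}\big)\le1/8.\tag{7}$$
*Suppose that a random sketch of dimension $m$ admits, for each $r\in\mathcal R$, a test that is correct with probability at least $5/8$ under both members of the pair. Then*
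$$m\ge\frac\alpha{192}\sum_{r\in\mathcal R}\frac{r^2}{\theta_r^2}.$$

*Proof.* Fix $r$ and a realization of the sketch. By Lemma 4.3, the matrix $V$ violates the hypothesis of Lemma 4.4 with probability at most $4\theta_r^2b_r/(\alpha r^2)$.

For any other $V$, change the laws of $\beta_1,\dots,\beta_q$ from $\pi$ to $\pi'$ one at a time. At each step, condition on the sum $Y_0$ of the other spikes. By (4), $\|Y_0\|\le400$ except with probability $4e^{-\alpha r}$. So Lemma 4.4 and (7) bound the distance between the two laws of the sketch by
$$\frac18+\frac{4\theta_r^2b_r}{\alpha r^2}.$$
The test forces this distance to be at least $1/4$ on average over the sketch. Hence $\mathbb Eb_r\ge\alpha r^2/(32\theta_r^2)$. Sum over $r$ and apply Lemma 4.1. ∎

For the next two proofs we use the *one-spike pair*. It has $q=1$, $j=0$ and $\eta=1/16$, and $\pi,\pi'$ are the point masses at 0 and 100. Now $\alpha$ is an absolute constant, and (7) holds for all $r$ above some constant $r_*$.

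Let $\theta\le\alpha$ and $N\ge C_2r/\theta^2$, and take $r_*$ large enough. With probability at least $0.99$, we have $\|W\|\le3$ and the conclusions of Lemma 4.2 hold. In that case
$$s_1(A)^2\le1+2\theta\ \text{ under }\pi,\qquad s_1(A)\ge\sqrt{1+48\theta}\ge1+20\theta\ \text{ under }\pi'.\tag{8}$$

*Proof of the lower bounds in Theorem 1.3.* The bound for rank is [LW16, Corollary 7], after amplifying the success probability by taking a median.

For stable rank, consider the one-spike pair at scale $r/16$ with parameter $\theta_r$ and $N=n$. By Lemma 4.2, $\|A\|_F^2\le13r/16$ and $\|A\|^2\ge1-\theta_r/2$, so the stable rank is at most $r$. By (8), a $(1\pm\theta_r)$-approximation of $\|A\|$ distinguishes the two cases. Lemma 4.5 finishes the proof. ∎

*Proof of Theorem 1.2.* Put $\theta_r=C_3\epsilon r/k$, for a constant $C_3$ chosen below. Let $\mathcal R$ consist of the $\lceil H/2\rceil$ largest powers of two with $\theta_r\le\alpha$. Its smallest element $r_0$ satisfies
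$$\theta_{r_0}\ge\tfrac\alpha2\,2^{-H/2}\ge\tfrac\alpha2\sqrt\epsilon.$$
Let $N=\lceil C_2r_0/\theta_{r_0}^2\rceil$. This is large enough for every scale in $\mathcal R$, because $r/\theta_r^2$ decreases with $r$. We have $r_0=\Omega(k\epsilon^{-1/2})$ and $N=O(k\epsilon^{-3/2})$. So, for small $\epsilon_0$, both $r_0\ge\max\{k,r_*\}$ and $2N\le n$ hold.

For $r\in\mathcal R$ we have $N/r\le8C_2\alpha^{-2}2^H$. Since $H(2-p)\le1$, it follows that $(N/r)^{1-p/2}=O(1)$. Lemma 4.2 then gives $\sum_js_j(A)^p\le C_4r$, where $C_4$ does not depend on $C_3$.

Apply the given sketch to $\bar A$, padded with zeros. This is a linear sketch of $A$. It estimates $s_1(A)^p$ with error at most
$$\epsilon\,(2+2C_4r/k)\le\theta_r,$$
if we take $C_3=2+2C_4$. By (8), $s_1(A)^p$ is at most $1+2\theta_r$ under $\pi$ and at least $1+20\theta_r$ under $\pi'$. The estimate therefore distinguishes the pair, and Lemma 4.5 gives
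$$m=\Omega\Big(\sum_{r\in\mathcal R}\frac{r^2}{\theta_r^2}\Big)=\Omega\Big(\frac{Hk^2}{\epsilon^2}\Big).\qquad∎$$

## 5 A lower bound for the residual rank-$k$ error

To change the residual enough, we plant $k$ large spikes. We hide them among many small ones by matching moments.

**Lemma 5.1.** *For every $j\ge1$ there are probability measures $\pi$ on $[0,1]$ and $\pi'$ on $[0,1]\cup\{100\}$ whose moments agree up to order $j$, with $\pi'(\{100\})\ge2^{-10j}$.*

*Proof.* Lagrange interpolation gives coefficients $c_l$ such that $f(100)=\sum_{l=0}^jc_lf(l/j)$ for every polynomial $f$ of degree at most $j$. They satisfy $\sum_l c_l=1$ and
$$\sum_l|c_l|\le\sum_l\frac{(100j)^j}{l!\,(j-l)!}\le(200e)^j\le2^{10j}.$$
Let $\pi$ have mass $(c_l)_+$ at $l/j$. Let $\pi'$ have mass $(-c_l)_+$ at $l/j$ and mass 1 at 100. Divide both measures by their common total mass $\sum_l(c_l)_+$. ∎

*Proof of Theorem 1.4.* Append $O(\epsilon^{-2})$ Gaussian measurements, which estimate $\|A\|_F^2$ within $1\pm\epsilon$ with probability $0.99$. By subtraction, the enlarged sketch estimates $\sum_{i\le k}s_i(A)^2$ to within $2\epsilon\|A\|_F^2$.

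Let $\mathcal R$ be the set of powers of two in $[k\epsilon^{-1/2},k\epsilon^{-3/4}]$. Use the measures of Lemma 5.1, with
$$N=n,\quad\theta_r=\frac{10\epsilon r}k,\quad j=\Big\lfloor\frac{\log(1/\epsilon)}{40}\Big\rfloor,\quad q=200k2^{10j},\quad\eta=2^{-40(1+1/\delta)}.$$
Then $\alpha$ depends only on $\delta$. We have $q\le200k\epsilon^{-1/4}$ and $\eta^{j+1}\le\epsilon^{1+1/\delta}$. Since $k\le\epsilon^{-1/\delta}$, it follows that $q\eta^{j+1}\le200\epsilon^{3/4}$. So, for small $\epsilon_\delta$, every $r\in\mathcal R$ satisfies $\theta_r\le\alpha$, $\ q\le r/400$, $\ N\ge C_2r/\theta_r^2$ and (7).

Under $\pi'$, the number of spikes of weight 100 is binomial with mean at least $200k$. By Chebyshev's inequality, it is at least $k$ with probability $0.99$. Combine this with (4), the bound $\|W\|\le3$ and Lemma 4.2. With probability at least $0.98$, we get $\|A\|_F^2\le13r$ and:

- under $\pi$, $\ s_1(Y)\le4+3$, and hence $\sum_{i\le k}s_i(A)^2\le k(1+4\theta_r)$;
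- under $\pi'$, $\ s_k(Y)\ge25-3$, and hence $\sum_{i\le k}s_i(A)^2\ge k(1+10\theta_r)$.

The gap is $60\epsilon r$, and the estimation error is at most $26\epsilon r$. We therefore have a test that is correct with probability at least $2/3-0.03>5/8$. Lemma 4.5 gives
$$m+O(\epsilon^{-2})\ge\frac\alpha{192}\cdot|\mathcal R|\cdot\frac{k^2}{100\epsilon^2}.$$
Since $|\mathcal R|\ge\frac14\log(1/\epsilon)-1$, the theorem follows for small $\epsilon_\delta$. ∎

## A Bounds for random quadratic forms

*Proof of Fact 2.4.* The Hanson–Wright inequality [RV13] states that, for a standard Gaussian vector $g$,
$$|g^TBg-\operatorname{tr}B|\le C\big(\sqrt y\,\|B\|_F+y\|B\|\big)$$
with probability at least $1-2e^{-y}$. The unit sphere of $\mathbb R^d$ has a $1/4$-net of size $9^d$. The norm of a matrix is at most twice the maximum of its bilinear form over pairs from such a net.

For (a), fix unit vectors $v,w\in\mathbb R^r$. Then $v^TG^TWGw$ is a Gaussian quadratic form with mean $\langle v,w\rangle\operatorname{tr}(W)/t$. Its matrix has Frobenius norm at most $t^{-1/2}$ and operator norm at most $1/t$. Take $y=(u+5)r$ and a union bound over the $81^r$ pairs.

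For (b), the form $v^TGAG^Tw$ has mean $\langle v,w\rangle\operatorname{tr}(A)/t$, and the two norms are $\|A\|_F/t$ and $\|A\|/t$. Take $y=6t$ and a union bound over the $81^t$ pairs. ∎

*Proof of Fact 2.5.* Let $0\preceq K\preceq\frac r4I$. Write a standard Gaussian vector as $g=\|g\|v$, and apply Jensen's inequality to $\|g\|^2$. This gives
$$\mathbb Ee^{v^TKv}\le\mathbb Ee^{g^TKg/r}=\det(I-2K/r)^{-1/2}\le e^{2\operatorname{tr}K/r}.\tag{9}$$

For (a), use $\mathbb E_we^{\langle b,w\rangle}\le e^{\|b\|^2/(2r)}$ with $b=B^Tv$. Then apply (9) with $K=BB^T/(2r)$.

For (b), fix $v$, and write $\langle vw^T,R(vw^T)\rangle=w^TR_vw$, where $0\preceq R_v\preceq\frac r8I$. By (9), the expectation over $w$ is at most $e^{2\operatorname{tr}(R_v)/r}$. The exponent is a quadratic form $v^TKv$ with $0\preceq K\preceq\frac r4I$ and $\operatorname{tr}K=2\operatorname{tr}(R)/r$. A second application of (9) finishes the proof. ∎
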